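# Compound Multiple Access Channel with a Confidential Message: A Sharp Factor of Two, and the Gaussian Capacity Region at High Power

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the compound multiple access channel with a confidential message of Zivari-Fard, Akhbari, Ahmadian-Attari and Aref, in which secrecy is weak and the second encoder is deterministic. For discrete memoryless channels, we tighten their outer bound and show that their inner bound is always within a factor of two of the new bound. This factor is sharp. For every $\ell$, we construct a channel on which a repetition scheme nearly meets our outer bound and nearly doubles the sum of the private rates given by their inner bound on blocks of up to $\ell$ letters. We also consider the real Gaussian channel with positive gains, where transmitter 1 has the larger gain to its own receiver. There we prove that their achievable region is the secrecy capacity region once the power of transmitter 2 exceeds an explicit threshold, and is within half a bit of it at all powers.

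## I. INTRODUCTION

The study of secrecy over noisy channels began with Wyner [1] and with Csiszár and Körner [2]. Among the multi-user models that followed is the Compound Multiple Access Channel with Confidential Messages (CMAC-CM) of Zivari-Fard, Akhbari, Ahmadian-Attari and Aref [3]. Two transmitters share a message $W_0$ and have private messages $W_1$ and $W_2$. Receiver 1 decodes all three. Receiver 2 decodes $(W_0,W_2)$ and must remain ignorant of $W_1$. The main results of [3] are an inner and an outer bound, whose tightness was left open. A journal version [4] also treats imperfect secrecy. We did not have access to its text, so our comparisons are with [3].

Two faces of the capacity region are known. For $R_2=0$, the model is the cognitive interference channel with a confidential message [5]. For $R_1=0$, it is a compound MAC with common information [6]. The difficulty lies in the trade-off between $R_1$ and $R_2$, since the confidential signal interferes with a receiver that is not allowed to decode it. For the Gaussian Z-interference channel with secrecy, bounds on this trade-off were given in [7]. Without secrecy, Gaussian optimality in a closely related entropy problem was conjectured in [8]. Liu [9] disproved that conjecture for some parameters and proved local optimality for others.

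In this paper, we obtain three results.

- We give a single-letter outer bound that is contained in that of [3] and is within a factor of two of the inner bound of [3], for every discrete memoryless channel (Theorem 1). The earlier outer bound is not within any constant factor.
- We enlarge the inner bound by repetition and show that the gain can approach the full factor of two (Theorem 2). Hence neither the inner bound of [3] nor any fixed block extension of it is the capacity region of all channels.
- We determine the whole three-dimensional Gaussian capacity region under the power condition (11), and bound the gap by half a bit otherwise (Theorem 3). Here the gains are positive and $h_1>g_1$.

Section II gives the model. Section III contains the general bounds, Section IV treats less noisy and Gaussian channels, and Section V concludes.

## II. SYSTEM MODEL

The channel is memoryless with transition law $p(y_1,y_2|x_1,x_2)$. Alphabets are finite except in Section IV-B. Logarithms are natural.

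**Definition 1:** A code of length $n$ has independent uniform messages $W_k\in[1:\lceil e^{nR_k}\rceil]$, $k=0,1,2$. A stochastic encoder maps $(W_0,W_1)$ to $X_1^n$, and a deterministic encoder maps $(W_0,W_2)$ to $X_2^n$. Receiver 1 estimates $(W_0,W_1,W_2)$ from $Y_1^n$, and receiver 2 estimates $(W_0,W_2)$ from $Y_2^n$.

**Definition 2:** A triple $(R_0,R_1,R_2)$ is achievable if there are codes whose error probability and leakage rate $\frac1nI(W_1;Y_2^n)$ both tend to zero. The secrecy capacity region $\mathcal C$ is the closure of the set of achievable triples.

Let $\mathcal R=\mathcal R(p)$ be the closure of the set of nonnegative triples satisfying
$$
\begin{aligned}
R_1&\le I(V;Y_1|X_2,U)-I(V;Y_2|X_2,U)\\
R_2&\le\min\{I(X_2;Y_1|V,U),\,I(X_2;Y_2|U)\}\\
R_0+R_2&\le I(U,X_2;Y_2)\\
R_1+R_2&\le I(V,X_2;Y_1|U)-I(V;Y_2|X_2,U)\\
R_0+R_1+R_2&\le I(V,X_2;Y_1)-I(V;Y_2|X_2,U)
\end{aligned}\tag{1}
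$$
for some $p(u)p(v|u)p(x_1|v)p(x_2|u)$. Theorem 2 of [3] states that $\mathcal R\subseteq\mathcal C$. The set $\mathcal R$ is convex, because a time-sharing variable can be included in both $U$ and $V$. Its $\ell$-letter extension is $\mathcal R_\ell=\frac1\ell\mathcal R(p^{\otimes\ell})$.

## III. MAIN RESULTS

### A. Outer Bound

Consider finite random variables $(Q,U,V)\to(X_1,X_2)\to(Y_1,Y_2)$ such that $X_1$ and $X_2$ are independent given $Q$, the pair $(Q,X_2)$ is a function of $U$, and $U$ is a function of $V$. Let $\mathcal O$ be the closure of the set of nonnegative triples that satisfy, for some such variables and both $j=1,2$,
$$
\begin{aligned}
R_1&\le I(V;Y_1|U)-I(V;Y_2|U)\\
R_2&\le\min\{I(U;Y_j|Q),\,I(X_2;Y_j|X_1,Q)\}\\
R_0+R_2&\le I(U;Y_j).
\end{aligned}\tag{2}
$$

**Theorem 1:** (Outer bound) Every discrete memoryless CMAC-CM satisfies $\mathcal C\subseteq\mathcal O$. Moreover,
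$$
(R_0,R_1,R_2)\in\mathcal O\ \Longrightarrow\ \left(R_0,\tfrac12R_1,\tfrac12R_2\right)\in\mathcal R.\tag{3}
$$

**Remark 1:** The region $\mathcal O$ lies inside the outer bound of [3, Theorem 1]. To see this, choose the auxiliaries $(U,V_1,V_2)$ of that bound as our $(U,V,U)$. On the binary channel $Y_1=Y_2=X_1$, that bound permits $R_2=\log2$ by setting all its auxiliaries equal to $X_1$, whereas (2) forces $R_2=0$.

**Proof (Theorem 1):** Secrecy and Fano's inequality give
$$
I(W_1;Y_2^n|W_0,W_2)\le I(W_1;Y_2^n)+H(W_0,W_2|Y_2^n)=o(n).
$$
Applying Fano's inequality again, we have, up to $o(n)$ terms,
$$
nR_1\le I(W_1;Y_1^n|W_0,W_2)-I(W_1;Y_2^n|W_0,W_2),\tag{4}
$$
$$
nR_2\le I(W_2;Y_j^n|W_0),\qquad n(R_0+R_2)\le I(W_0,W_2;Y_j^n).\tag{5}
$$
Let $J$ be an independent uniform time index, take all channel variables at time $J$, and set
$$
Q=(W_0,J),\qquad U=(Q,W_2,Y_1^{J-1},Y_{2,J+1}^n),\qquad V=(U,W_1).
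$$
These variables have the required structure, since encoder 2 is deterministic.

As in [3], the sum identity [2, Lemma 7] turns the right side of (4) into $n[I(V;Y_1|U)-I(V;Y_2|U)]$. Expand the terms in (5) by the chain rule, forward in time for $j=1$ and backward for $j=2$. This bounds them by $nI(U;Y_j|Q)$ and $nI(U;Y_j)$, respectively. Since $W_2$ is independent of $(W_0,X_1^n)$, we also have
$$
I(W_2;Y_j^n|W_0)\le I(X_2^n;Y_j^n|X_1^n,W_0)\le nI(X_2;Y_j|X_1,Q).
$$
If the first bound in (2) is negative, replace $V$ by $U$. Letting $n\to\infty$ gives $\mathcal C\subseteq\mathcal O$.

Now suppose that (2) holds. Using the same $(U,V)$ in (1) shows that $(R_0,R_1,0)\in\mathcal R$. Using $(Q,X_1)$ for both auxiliaries in (1) shows that $(R_0,0,R_2)\in\mathcal R$, because $I(U;Y_j)\le I(X_1,X_2;Y_j)$. Convexity and closure give (3). ∎

### B. Achievability

Let $p^{[m]}$ be the channel that feeds one input pair $(x_1,x_2)$ into $m$ independent uses of $p$. Let $\mathcal R_{\rm rep}$ be the closed convex hull of $\bigcup_{m\ge1}\frac1m\mathcal R(p^{[m]})$.

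**Theorem 2:** Every discrete memoryless CMAC-CM satisfies $\mathcal R\subseteq\mathcal R_{\rm rep}\subseteq\mathcal C$. Moreover, for every $\ell\ge1$ and $\delta\in(0,1)$, there are a discrete memoryless CMAC-CM and a number $R^*>0$ such that:

i) every triple in $\mathcal O$ has $R_1\le R^*$ and $R_2\le R^*$;

ii) $\big(0,(1-\delta)R^*,(1-\delta)R^*\big)\in\mathcal R_{\rm rep}$;

iii) every triple in $\mathcal R_1\cup\dots\cup\mathcal R_\ell$ has $R_1+R_2\le(1+\delta)R^*$.

**Remark 2:** Thus the constant $\frac12$ in (3) cannot be increased, even if $\mathcal O$ is replaced by $\mathcal C$ and $\mathcal R$ by $\mathcal R_\ell$ for a fixed $\ell$. The channel depends on $\ell$ and $\delta$.

**Remark 3:** In the construction, receiver 2 is jammed by a short hash of $X_1$, and $X_2$ selects the hash function. The transmitters cannot fix the hash value in advance unless one of them gives up almost all its rate. If both repeat their symbols, receiver 2 can solve for the hash, which reveals little about $X_1$. Block extensions were used to disprove the optimality of the Han–Kobayashi region in [10]. The map $\Phi$ below is the standard random construction of a subspace-evasive set; see [11].

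We need one elementary lemma.

**Lemma 1:** Let $Z\in\mathbb F_q^m$ and $\Gamma$ be jointly distributed. Let $\Lambda_1,\dots,\Lambda_m$ be independent uniform linear functionals on $\mathbb F_q^m$, independent of $(Z,\Gamma)$. Then
$$
H\big(Z\,\big|\,(\Lambda_i,\Lambda_iZ)_{i\le m}\big)\le\log2,\qquad
H(\Lambda_1Z|\Lambda_1,\Gamma)\ge\frac{H(Z|\Gamma)-\log2}{m}.\tag{6}
$$

**Proof:** The observations confine $Z$ to a coset of the common kernel of the $\Lambda_i$. The expected size of this kernel is $1+(q^m-1)q^{-m}<2$, so Jensen's inequality gives the first bound. The second follows from the first by subadditivity of entropy. ∎

**Proof (Theorem 2):** A code of length $n$ for $p^{[m]}$ is a code of length $mn$ for $p$. The inclusions therefore follow from [3, Theorem 2] and time sharing. It remains to construct the channel.

*1) Channel construction:* Choose an integer $D\ge3/\delta$ and put
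$$
k=D(D+1),\qquad r=\ell D,\qquad M=(D+1)k+1,\qquad\varepsilon=\frac1{kr}.
$$
Choose a prime $q\ge M^D$. Let $\mathbb F$ be the field with $q^r$ elements, and let $R^*=\log q$.

There is a map $\Phi:\mathbb F^D\to\mathbb F^k$ such that the images of any $M$ distinct points span a space of dimension at least $k-D$. Indeed, draw the values of $\Phi$ independently and uniformly. There are at most $|\mathbb F|^{(D+1)k}$ subspaces of codimension $D+1$ and at most $|\mathbb F|^{DM}$ sets of $M$ points. A given set maps into a given subspace with probability $|\mathbb F|^{-(D+1)M}$. So the failure probability is at most $|\mathbb F|^{(D+1)k-M}<1$.

Fix such a map. The inputs are $X_1\in\mathbb F^k$ and $X_2\in\mathbb F^D$. With $T=\langle X_1,\Phi(X_2)\rangle\in\mathbb F$, the outputs are
$$
Y_1=(X_2,\tilde X_1),\qquad Y_2=(\Lambda,O),\qquad O=\Lambda(X_2,T)\in\mathbb F_q.\tag{7}
$$
Here $\tilde X_1$ equals $X_1$ with probability $\varepsilon$ and is erased otherwise, and $\Lambda$ is a uniform $\mathbb F_q$-linear functional on $\mathbb F^{D+1}$. The erasures and functionals are drawn independently at each channel use.

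Note that $\varepsilon\log|\mathbb F^k|=R^*$. Since $X_2$ is a function of $U$ in (2), we get $I(V;Y_1|U)\le R^*$. Also $I(U;Y_2)\le H(O)\le R^*$. This proves i).

*2) Rates achieved by repetition:* Take $m=r(D+1)$, so that $m\varepsilon=1/D$. Apply (1) to $p^{[m]}$ with constant $U$, independent uniform inputs, and $V=X_1$. Lemma 1 with $Z=(X_2,T)$ gives
$$
I(X_2;Y_2^m)\ge(rD-1)R^*\ge m(1-2/D)R^*.
$$
Furthermore,
$$
I(X_1;Y_2^m|X_2)\le H(T)\le\frac{mR^*}{D+1},
$$
$$
I(X_1;Y_1^m|X_2)=\frac{1-(1-\varepsilon)^m}{\varepsilon}R^*\ge m\Big(1-\frac1{2D}\Big)R^*.
$$
The other constraints in (1) are redundant at $R_0=0$, because receiver 1 observes $X_2$. Hence $R_1=R_2=(1-2/D)R^*$ is attained, which proves ii).

*3) Bound on short blocks:* Let $n\le\ell$. We show that all independent $X_1^n$ and $X_2^n$ satisfy
$$
I(X_1^n;Y_1^n|X_2^n)+I(X_2^n;Y_2^n)\le n(1+3/D)R^*.\tag{8}
$$
Applied for each value of $U$ to the first two lines of (1), this proves iii).

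Put $\theta_i=H(X_{1,i})/(k\log|\mathbb F|)\in[0,1]$. The first term of (8) is at most $\varepsilon\sum_iH(X_{1,i})=R^*\sum_i\theta_i$.

Call $s\in\mathbb F^D$ *exceptional at time $i$* if
$$
H\big(\langle X_{1,i},\Phi(s)\rangle\big)<(\theta_i-1/D)\log|\mathbb F|.
$$
Fewer than $M$ points are exceptional at time $i$. Otherwise $\theta_i>1/D$, and some $k-D$ exceptional points have linearly independent images. Their inner products with $X_{1,i}$, together with $D$ further field elements, determine $X_{1,i}$. This gives the contradiction
$$
k\theta_i\le D+k(\theta_i-1/D)=k\theta_i-1.
$$

Let $\Gamma_i=X_{2,i}$ if this symbol is exceptional at time $i$, and let $\Gamma_i=*$ otherwise. Then $H(\Gamma^n)\le n\log M\le nR^*/D$.

Fix $X_2^n=s^n$ and a time $i$ at which $s_i$ is not exceptional. Up to a known shift, $O_i$ is a uniform linear functional of $T_i=\langle X_{1,i},\Phi(s_i)\rangle\in\mathbb F_q^r$. By independence of the inputs, $H(T_i)\ge(\theta_i-1/D)rR^*$. The other $n-1$ outputs of receiver 2 reduce this entropy by at most $(n-1)R^*$. Lemma 1 therefore gives
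$$
H\big(O_i\,\big|\,(O_{i'})_{i'\ne i},\Lambda^n,X_2^n=s^n\big)\ge\Big(\theta_i-\frac1D-\frac nr\Big)R^*\ge\Big(\theta_i-\frac2D\Big)R^*.
$$

Now fix $\Gamma^n=\gamma$, and let $\mathcal N=\{i:\gamma_i=*\}$. The outputs $O_{\mathcal N^c}$ are functions of $(X_1^n,\Lambda^n)$, which is independent of $X_2^n$ under this conditioning. Thus
$$
I(X_2^n;Y_2^n|\Gamma^n=\gamma)=I(X_2^n;O_{\mathcal N}|O_{\mathcal N^c},\Lambda^n,\Gamma^n=\gamma)\le R^*\sum_{i\in\mathcal N}\Big(1-\theta_i+\frac2D\Big).
$$
The summands are nonnegative, so we may extend the sum to all $i$. Averaging over $\gamma$ and adding $H(\Gamma^n)$ gives
$$
I(X_2^n;Y_2^n)\le R^*\sum_{i=1}^n\Big(1-\theta_i+\frac3D\Big).
$$
This proves (8) and the theorem. ∎

## IV. EXAMPLES

### A. Less Noisy CMAC-CM

In [3], a channel is called less noisy if $I(V_2;Y_1)\ge I(V_2;Y_2)$ for all $p(v_2,x_2)$. We read this with $X_1$ independent of $(V_2,X_2)$, as in the achievability proof there. The channel (7) is less noisy, since $Y_1$ contains $X_2$.

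The inner bound for this class [3, Theorem 4] requires $R_1\le I(V_1;Y_1|V_2)$ and $R_2\le I(V_2;Y_2)$ for independent pairs $(V_1,X_1)$ and $(V_2,X_2)$. By data processing and (8), it allows at most $R_1+R_2=(1+\delta)R^*$ on the channel (7). Since $2(1-\delta)R^*$ is achievable, this bound can also fall short by a factor approaching two.

### B. Gaussian CMAC-CM

Consider the real channel
$$
Y_1=\sqrt{h_1}X_1+\sqrt{h_2}X_2+N_1,\qquad Y_2=\sqrt{g_1}X_1+\sqrt{g_2}X_2+N_2,\tag{9}
$$
with standard Gaussian noises and constraints $\mathbb E\|X_k^n\|^2\le nP_k$. We assume that all gains are positive and that $h_1>g_1$. (If $h_1\le g_1$, then (4) forces $R_1=0$.)

Write $C(x)=\frac12\log(1+x)$. Let $\mathcal G$ be the union, over $K\in[0,P_1]$ and $L\in[0,P_2]$, of the nonnegative triples satisfying
$$
\begin{aligned}
R_1&\le C(h_1K)-C(g_1K)\\
R_2&\le C(h_2L)\\
R_2&\le C(g_1K+g_2L)-C(g_1K)\\
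R_1+R_2&\le C(h_1K+h_2L)-C(g_1K)\\
R_0+R_2&\le C\big(g_1P_1+g_2P_2+2\rho\sqrt{g_1g_2}\big)-C(g_1K)\\
R_0+R_1+R_2&\le C\big(h_1P_1+h_2P_2+2\rho\sqrt{h_1h_2}\big)-C(g_1K),
\end{aligned}\tag{10}
$$
where $\rho=\sqrt{(P_1-K)(P_2-L)}$. Theorem 5 of [3] states that $\mathcal G\subseteq\mathcal C$.

**Theorem 3:** Let $\kappa=3+2\sqrt2$. Under the assumptions above:

i) $\mathcal C=\mathcal G$ whenever
$$
g_2P_2\ge\kappa(1+g_1P_1)\quad\text{and}\quad h_2P_2\ge\kappa(1+h_1P_1)+9\Big(\frac{h_1}{g_1}-1\Big).\tag{11}
$$

ii) For all powers, $(R_0,R_1,R_2)\in\mathcal C$ implies $\big(R_0,R_1,[R_2-\frac12\log2]^+\big)\in\mathcal G$.

**Remark 4:** For the values $h_1=h_2=0.6$, $g_1=0.4$, $g_2=0.5$, $P_1=1$ used in [3], condition (11) holds for $P_2\ge23.1$. The value $P_2=1$ plotted there is covered only by part ii).

The proof uses two lemmas. Let $W$ be a finite random variable. Let $X_1,X_2\in\mathbb R^n$ have finite second moments and be independent given $W$. With $N$ an independent standard Gaussian vector, define
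$$
v_k=\tfrac1n\mathbb E\|X_k-\mathbb E[X_k|W]\|^2,\qquad
F(s,t)=\tfrac1nI\big(X_1,X_2;\sqrt sX_1+\sqrt tX_2+N\,\big|\,W\big),
$$
and put $A(s)=F(s,0)$.

Given $K,L>0$, let $\xi$ be the $2\times n$ matrix with first row $X_2/\sqrt L$ and second row $X_1/\sqrt K$. For a $2\times2$ matrix $S\succeq0$, consider the observation $S^{1/2}\xi+Z$, where $Z$ is standard Gaussian. Let $\hat\xi$ be the conditional mean of $\xi$ given this observation and $W$, and let $E(S)=\frac1n\mathbb E[(\xi-\hat\xi)(\xi-\hat\xi)^T]$. For $0\preceq B\prec\mathbf I$, put $S=(\mathbf I-B)^{-1}-\mathbf I$ and
$$
\begin{aligned}
\phi(B)&=\tfrac1nI(\xi;S^{1/2}\xi+Z|W)-\tfrac12\log\det(\mathbf I+S),\\
G(B)&=\tfrac12\big[(\mathbf I+S)-(\mathbf I+S)E(S)(\mathbf I+S)\big].
\end{aligned}\tag{12}
$$

The first lemma is a matrix form of the known single-crossing property of the minimum mean-square error [12], [13].

**Lemma 2:** The function $G$ is continuous, and $d\phi=-\operatorname{tr}(G\,dB)$ along continuously differentiable paths. If $B\preceq B'$, then $G(B)\preceq G(B')$.

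**Proof:** The joint law of $W$, $\xi$ and the observation is continuous in $S$ in total variation. This makes $E(S)$ continuous for bounded $\xi$. The general case follows by truncating the estimated variable, since conditional expectation is an $L^2$ contraction.

The gradient of mutual information with respect to the channel matrix is that matrix times the error covariance [14]. So the first term of $\phi$ has differential $\frac12\operatorname{tr}(E\,dS)$ for $S\succ0$. Substituting $dS=(\mathbf I+S)\,dB\,(\mathbf I+S)$ gives the formula for $d\phi$. It extends to singular $B$ by continuity.

If $B\preceq B'$, then $\Delta=S'-S\succeq0$. Let $\Omega=S\xi+Z_1$ and $\Omega'=\Delta\xi+Z_2$, where the independent Gaussian matrices $Z_1,Z_2$ have independent centered columns with covariances $S$ and $\Delta$. The error matrix for $\xi$ given $(\Omega,W)$ is $E(S)$. Given $(\Omega,\Omega',W)$ it is $E(S')$, because $\Omega+\Omega'$ is a sufficient statistic. Now estimate
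$$
\xi-Z_1-Z_2=(\mathbf I+S')\xi-\Omega-\Omega'=(\mathbf I+S)\xi-\Omega-Z_2
$$
with and without $\Omega'$. The extra observation cannot increase the error matrix, so
$$
(\mathbf I+S')E(S')(\mathbf I+S')\preceq(\mathbf I+S)E(S)(\mathbf I+S)+\Delta.
$$
This is the claimed monotonicity. ∎

Put $b(s)=sK/(1+sK)$. Since $\phi(\operatorname{diag}(0,b(s)))=A(s)-C(sK)$, Lemma 2 shows that, for every $K>0$,
$$
A(s)-C(sK)\ \text{ is a concave function of } b(s).\tag{13}
$$

The second lemma is an inequality of the kind studied in [8], [9]. We need it at both receivers, with the same $K$.

**Lemma 3:** Suppose that $K>0$ satisfies
$$
A(h_1)-A(g_1)=C(h_1K)-C(g_1K).\tag{14}
$$
If $s\in\{g_1,h_1\}$, $L\ge v_2$ and $tL\ge\kappa(1+sK)+9(s/g_1-1)$, then
$$
F(s,t)-A(g_1)\le C(sK+tL)-C(g_1K).\tag{15}
$$

**Proof:** Write $[x,y,c]$ for the symmetric matrix with diagonal $(x,y)$ and off-diagonal entry $c$. Let $b=b(g_1)$ and $\psi=\phi-A(g_1)+C(g_1K)$. By conditional independence of the rows of $\xi$,
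$$
\psi([x,y,0])=-\alpha(x)-\beta(y),\qquad G([x,y,0])=\operatorname{diag}(\alpha'(x),\beta'(y)),
$$
where we normalize $\alpha(0)=0$. Both $\alpha$ and $\beta$ are convex by Lemma 2. Since $\alpha'(0)=\frac12(1-v_2/L)\ge0$, the function $\alpha$ is nondecreasing. By (14), $\beta(b)=\beta(b(h_1))=0$. Hence $\beta'(b)\le0$, and $\beta\le0$ on $[b,b(h_1)]$.

For $x',y'\in[0,1)$, Lemma 2 gives
$$
B\succeq\operatorname{diag}(x',0)\ \Longrightarrow\ G_{11}(B)\ge\alpha'(x')\ge0,\tag{16}
$$
$$
B\preceq\operatorname{diag}(1,y')\ \Longrightarrow\ G_{22}(B)\le\beta'(y').\tag{17}
$$
For (17), note that $B_{11}<1$. So for each $y''\in(y',1)$ there is an $x''<1$ with $B\preceq\operatorname{diag}(x'',y'')$, and we let $y''\downarrow y'$.

Set $z=tL$, $a=1+sK$ and $d=s/g_1-1$. The matrix $S=ee^T$ with $e=(\sqrt z,\sqrt{sK})^T$ corresponds to
$$
B_0=[x_0,c^2/x_0,c],\qquad x_0=\frac z{z+a}>\frac12,\qquad c=\frac{\sqrt{zsK}}{z+a}.
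$$
Inequality (15) says exactly that $\psi(B_0)\le0$.

Let $\sigma=c^2/b=z(a+d)/(z+a)^2$. Since $\kappa+1/\kappa=6$ and $z\ge\kappa a+9d$,
$$
(z+a)^2-8z(a+d)=(z-\kappa a)(z-a/\kappa)-8dz\ge9d\cdot\tfrac89z-8dz=0.
$$
Thus $\sigma\le1/8$. We now connect $B_0$ to a diagonal matrix in four steps.

*Step 1.* Let $B(x)=[x,c^2/x,c]$ and $\eta(x)=c^2/(x(1-x))$. Then $0\preceq B(x)\preceq\operatorname{diag}(1,\eta(x))$. The function $\eta$ increases on $(\frac12,1)$, with $\eta(\frac12)=4\sigma b<b$ and $\eta(x_0)=b(s)$. Choose $x_1\in(\frac12,x_0]$ with $\eta(x_1)=b$, that is, $x_1(1-x_1)=\sigma$. On $[x_1,x_0]$, (16) and (17) give
$$
\frac{d}{dx}\psi(B(x))=-G_{11}+\frac{c^2}{x^2}G_{22}\le w(x)\frac d{dx}\beta(\eta(x)),\qquad w(x)=\frac{(1-x)^2}{2x-1}.
$$
Here $w$ is decreasing, while $\beta\circ\eta$ is nonpositive and vanishes at both endpoints. Integration by parts yields
$$
\psi(B_0)-\psi(B(x_1))\le-\int_{x_1}^{x_0}w'(x)\beta(\eta(x))\,dx\le0.
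$$

*Step 2.* Move along the segment from $B(x_1)=[x_1,b(1-x_1),c]$ to $B_1=[1-2\sigma,b/2,c]$. Both endpoints lie between $0$ and $\operatorname{diag}(1,b)$, so $G_{11}\ge0\ge G_{22}$ on the segment. Since $x_1>\frac12$, the first diagonal entry decreases and the second increases. Therefore $\psi(B(x_1))\le\psi(B_1)$.

*Step 3.* Let $B_2=[2\sigma,b/2,c]\succeq0$. For $2\sigma\le x\le1-2\sigma$, we have $[x,b/2,c]\succeq\operatorname{diag}(x-2\sigma,0)$. Integrating (16) over this range gives
$$
\psi(B_1)\le\psi(B_2)-\alpha(1-4\sigma).
$$

*Step 4.* Let $u=(2\sqrt\sigma,-\sqrt b)^T$. For $\tau\in[0,1]$, put
$$
\tilde B(\tau)=\operatorname{diag}(4\sigma\tau,b)-\frac{\tau}{1+\tau}uu^T=\frac{[4\sigma\tau^2,\,b,\,2c\tau]}{1+\tau}\succeq0.
$$
This path runs from $\operatorname{diag}(0,b)$, where $\psi=0$, to $B_2$. By Lemma 2, $G(\tilde B(\tau))\preceq\operatorname{diag}(\alpha'(4\sigma\tau),\beta'(b))$. Hence
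$$
\frac d{d\tau}\psi(\tilde B(\tau))=-4\sigma G_{11}+\frac{u^TGu}{(1+\tau)^2}\le4\sigma\alpha'(4\sigma\tau),
$$
and so $\psi(B_2)\le\alpha(4\sigma)$.

Together, the four steps give $\psi(B_0)\le\alpha(4\sigma)-\alpha(1-4\sigma)$. This is nonpositive because $\sigma\le1/8$. ∎

**Proof (Theorem 3):** Given a code, use the notation above with $W=W_0$ and the two codewords. We omit terms that vanish as $n\to\infty$. Throughout, $(s,t)$ denotes either $(h_1,h_2)$ or $(g_1,g_2)$.

Given $(W_0,W_2)$, the codeword $X_2^n$ can be subtracted from each output. Each term in (4) therefore equals $nA(s)-I(X_1^n;\sqrt sX_1^n+N|W_0,W_1)$, and the subtracted quantity is nondecreasing in $s$. Conditional independence and the Cauchy–Schwarz inequality give $\mathbb E\langle X_1^n,X_2^n\rangle\le n\rho_0$, where $\rho_0=\sqrt{(P_1-v_1)(P_2-v_2)}$. Thus (4), (5) and the Gaussian maximum entropy bound yield
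$$
\begin{aligned}
R_1&\le A(h_1)-A(g_1)\\
R_2&\le\min\{C(h_2v_2),\,F(s,t)-A(s)\}\\
R_0+R_2&\le C\big(sP_1+tP_2+2\rho_0\sqrt{st}\big)-A(s).
\end{aligned}\tag{18}
$$
We also have $F(s,t)\le C(sv_1+tv_2)$.

If $v_1=0$, then $A\equiv0$, and (18) gives (10) with $K=0$ and $L=v_2$. So assume $v_1>0$. The derivative $A'(\lambda)$ is half the per-letter minimum mean-square error at gain $\lambda$. It is positive, and comparison with a linear estimator gives
$$
0<A'(\lambda)\le\frac{v_1}{2(1+\lambda v_1)}.\tag{19}
$$

*Part i).* By (19), some $K\in(0,v_1]$ satisfies (14). The concave function in (13) then has equal values at the gains $g_1$ and $h_1$, and it vanishes at gain zero. Hence $A(g_1)\ge C(g_1K)$. Set
$$
L=v_2+\frac{(v_1-K)(P_2-v_2)}{P_1-K},
$$
with $L=v_2$ if $K=v_1$. Then $v_2\le L\le P_2$ and $\rho=\rho_0$.

We claim that (15) holds for both pairs $(s,t)$. If $K=v_1$ or $t(P_2-v_2)\ge s(P_1-K)$, then $sv_1+tv_2\le sK+tL$, and (15) follows from $F(s,t)\le C(sv_1+tv_2)$ and $A(g_1)\ge C(g_1K)$. Otherwise, (11) gives
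$$
tL\ge tv_2>tP_2-s(P_1-K)\ge\kappa(1+sK)+9(s/g_1-1),
$$
and Lemma 3 applies.

Now add the first line of (18) to the two bounds that contain $-A(h_1)$. Substituting (14), (15) and $A(g_1)\ge C(g_1K)$ gives all six inequalities in (10). Since $(K,L)$ ranges over a compact set, they persist along a subsequence as $n\to\infty$.

*Part ii).* Take $L=v_2$, and use (19) to choose $K\in(0,v_1]$ with $A'(g_1)=K/(2(1+g_1K))$. By (13),
$$
A(\lambda)-A(g_1)\le C(\lambda K)-C(g_1K)\qquad\text{for all }\lambda\ge0.
$$
Together with (18) and $\rho\ge\rho_0$, the cases $\lambda=0$ and $\lambda=h_1$ give every line of (10) except the third and fourth.

Raising the noise variance to $1/\tau$, with $0<\tau\le1$, cannot decrease the output entropy. Hence
$$
F(s,t)\le\tfrac12\log\tfrac1\tau+F(\tau s,\tau t)\le\tfrac12\log\tfrac1\tau+A(\tau s)+C(\tau tL).
$$
For $\tau=1/(1+\sqrt{sKtL})$, we have
$$
\frac{(1+\tau sK)(1+\tau tL)}{\tau}\le1+sK+tL+2\sqrt{sKtL}\le2(1+sK+tL).
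$$
So (15) holds with $\frac12\log2$ added to its right side, and the same is true of the third and fourth lines of (10). Replacing $R_2$ by $[R_2-\frac12\log2]^+$ restores both lines; when this value is zero, the fourth line follows from the first. Compactness again completes the proof. ∎

## V. CONCLUSIONS

For the discrete memoryless CMAC-CM, the inner bound of [3] is within a factor of two of the secrecy capacity region. No smaller factor holds for all channels, even after a block extension of fixed length. On the channels that show this, repetition nearly attains our outer bound. For the Gaussian channel with positive gains and $h_1>g_1$, the region of [3] is exact under (11) and is within half a bit otherwise. We have not determined the capacity region of the general discrete channel, or of the Gaussian channel when (11) fails. Our capacity converses rely on the deterministic second encoder of the model.
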